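\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bA}{\boldsymbol{A}}

\begin{document}

\title{Short Proofs of Two Theorems on Single-Server Private Information Retrieval with Private Coded Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds $K$ messages, and a user knows a random $\F_q$-linear combination of $M$ of them. With a query that does not depend on the contents of the messages, the user must retrieve one message while hiding both its index and the support of the combination. Heidarzadeh, Kazemi, and Sprintson showed that for $q\geq K$ the least possible download is $K-M$ messages if the demand lies outside the support. If the demand lies inside the support and $M\geq 2$, the least download of a scalar-linear protocol is $K-M+1$ messages.

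We give short, self-contained proofs of both theorems. The scalar-linear converse reduces to one observation: an answer of rank $r$ is independent of some $K-r$ messages. Achievability reduces to a polynomial identity and a one-time pad, and uses no result from coding theory.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) asks how much a user must download to obtain a message from a database without disclosing which one. With a single server and perfect privacy, the whole database is needed~\cite{CGKS}. Side information changes this. Kadhe \emph{et al.}~\cite{Kadhe} showed that a user who holds $M$ of the $K$ messages, and wants to hide their identities too, needs a download of exactly $K-M$ messages.

Heidarzadeh, Kazemi, and Sprintson~\cite{HKS,HKSj} introduced \emph{PIR with Private Coded Side Information (PIR-PCSI)}, in which the user holds only one linear combination of $M$ messages. They found the capacity when the demand is outside the combination (Model~I), and the scalar-linear capacity when it is inside (Model~II). Lu and Jafar~\cite{LJ} later settled Model~II for unrestricted protocols and studied the dependence on the field. This paper reproves the two theorems of~\cite{HKS}.

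\subsection{Main Contributions}

The largest simplification is in the scalar-linear converse for Model~II. The proof in~\cite{HKS} splits into cases according to how many messages the answer reveals by itself. It then builds families of overlapping supports, extracts a linear combination from each support, and adds up their entropies. Overlapping supports also drive a later converse for private linear transformation~\cite[Lemma~2]{PLT}. Our proof has no cases and uses a single support, chosen to avoid a column basis of the answer matrix. The answer is then useless to a user with that support. The independence property behind this is familiar from coset coding for the wiretap channel~\cite{OW}, but we have not seen it applied to this converse.

The second simplification is in achievability, for both models. We keep the Generalized Reed-Solomon (GRS) construction of~\cite{HKS}, apart from some unnecessary randomization, and replace its analysis. That analysis uses the maximum distance separable (MDS) property, the dual code, and the fact that minimum-weight codewords are equally numerous on all supports. None of these is needed: the secret coefficients act as a one-time pad, so the query is uniformly distributed. Proving privacy through uniformity is standard (see, e.g.,~\cite[Theorem~2]{LRC}), and Lu and Jafar~\cite{LJ} use the coefficients as masks in a different protocol.

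For the converse in Model~I we claim no new idea. As noted in~\cite{HKS}, it follows from~\cite{Kadhe}. We include the argument of~\cite[Lemmas~4 and~5]{Kadhe}, written as one inequality without the reduction to index coding.

\section{Problem Formulation}\label{sec:model}

Write $[K]=\{1,\dots,K\}$ and $\F_q^\times=\F_q\setminus\{0\}$. The server stores a column vector $X=(X_1,\dots,X_K)^{\mathsf T}$ of independent uniform messages in $\F_{q^m}$, each of entropy $L=m\log_2 q$. For $S\subseteq[K]$, let $X_S=(X_i)_{i\in S}$.

The user wants $X_W$. It knows an $M$-subset $S\subseteq[K]$, coefficients $C=(c_i)_{i\in S}$ in $\F_q^\times$, and the value
\[
Y^{[S,C]}=\sum_{i\in S}c_iX_i .
\]
Here $W,S,C$ are realizations of random variables $\bW,\bS,\bC$. The pair $(\bW,\bS)$ is uniform over the \emph{admissible} pairs, which are defined by one of two models.

\subsubsection*{Model I} $W\notin S$, where $0\leq M\leq K-1$.

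\subsubsection*{Model II} $W\in S$, where $2\leq M\leq K$.

\smallskip
Given $(\bW,\bS)$, the coefficients are independent and uniform on $\F_q^\times$. The server knows $M$ and the model.

In a \emph{protocol}, the user forms a discrete query $\bQ$ from $(\bW,\bS,\bC)$ and private randomness, and $X$ is independent of $(\bW,\bS,\bC,\bQ)$. Each query value $Q$ specifies a function $f_Q$, and the server returns $\bA=f_{\bQ}(X)$. Two conditions must hold.
\begin{itemize}
\item \emph{Privacy:} $\bQ$ is independent of $(\bW,\bS)$.
\item \emph{Recoverability:} $X_{\bW}$ is a function of $\bA$, $Y^{[\bS,\bC]}$, and $(\bW,\bS,\bC,\bQ)$.
\end{itemize}
The two resulting problems are called PIR-PCSI--I and PIR-PCSI--II. A protocol is \emph{scalar-linear} if every $f_Q$ is multiplication by a matrix. Our converse allows entries in $\F_{q^m}$, while our protocols use only entries in $\F_q$.

The \emph{download cost} is $H(\bA\mid\bW,\bS,\bC)$, and the \emph{rate} is $L$ divided by this cost. (All proofs below also apply to the cost $H(\bA)$ used in~\cite{HKSj}.) The \emph{(scalar-linear) capacity} is the supremum of the rates of (scalar-linear) protocols over all $q$ and $m$.

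\begin{remark}
The formulation in~\cite{HKS} also lists $Y^{[S,C]}$ as an input to the query. However, the proofs there use the independence of the query and the messages, and~\cite{HKSj,LJ} assume it explicitly, as we do. The Appendix shows that Theorem~\ref{thm:I} is false if this assumption is simply dropped.
\end{remark}

\section{Main Results}

The following are Theorems~1 and~2 of~\cite{HKS}, with the field size made explicit. They are proved in Sections~\ref{sec:I} and~\ref{sec:II}.

\begin{theorem}\label{thm:I}
For $0\leq M\leq K-1$, PIR-PCSI--I has capacity and scalar-linear capacity $(K-M)^{-1}$. The upper bound holds for all $q$ and $m$, and a scalar-linear protocol attains it for every $q\geq K$ and $m\geq1$.
\end{theorem}

\begin{remark}
Some condition on $q$ is necessary. For $q=2$ and $1\leq M\leq K/2$, the supremum of the rates is $(K-1)^{-1}$~\cite[Theorem~8]{LJ}.
\end{remark}

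\begin{theorem}\label{thm:II}
For $2\leq M\leq K$, PIR-PCSI--II has scalar-linear capacity $(K-M+1)^{-1}$. The upper bound holds for scalar-linear protocols for all $q$ and $m$, and such a protocol attains it for every $q\geq K$ and $m\geq1$.
\end{theorem}

\begin{remark}
Scalar-linearity cannot be dropped in general. The unrestricted capacity is $\max\{2/K,(K-M+1)^{-1}\}$~\cite[Theorem~1]{LJ}.
\end{remark}

\section{The PIR-PCSI--I Problem}\label{sec:I}

\subsection{Converse for Theorem~\ref{thm:I}}

In either model, $X$ is independent of $(\bW,\bS,\bC,\bQ)$, so the download cost is at least
\[
H(\bA\mid\bW,\bS,\bC,\bQ)=\sum_Q\mathbb{P}(\bQ=Q)\,H(f_Q(X)).
\]
For both converses it therefore suffices to fix a query $Q$ of positive probability and bound the entropy of $A=f_Q(X)$ from below. We first prove the necessary condition stated in~\cite[Lemma~1]{HKS}.

\begin{lemma}\label{lem:all}
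In either model, for every admissible $(W,S)$ there is a $C$ such that $A$ and $Y^{[S,C]}$ determine $X_W$.
\end{lemma}

\begin{proof}
By privacy, $(W,S,Q)$ has positive probability, and hence so does $(W,S,C,Q)$ for some $C$. Conditioning on this outcome leaves the distribution of $X$ unchanged, so recoverability gives the claim.
\end{proof}

\begin{lemma}\label{lem:convI}
In Model~I, $H(A)\geq(K-M)L$.
\end{lemma}

\begin{proof}
Fix $S$. Every $Y^{[S,C]}$ is a function of $X_S$, so by Lemma~\ref{lem:all} the pair $(A,X_S)$ determines $X_W$ for all $W\notin S$. Thus $KL=H(A,X_S)\leq H(A)+ML$.
\end{proof}

\subsection{Achievability for Theorem~\ref{thm:I}}\label{sec:protocol}

Let $q\geq K$, and fix distinct public elements $\omega_1,\dots,\omega_K$ of $\F_q$. Put $D=K-|S\cup\{W\}|+1$. This number depends only on $K$, $M$, and the model, and here it equals $K-M$. The following is a trimmed form of the Specialized GRS Code protocol of~\cite{HKS}.

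\smallskip
\emph{Step 1:} The user forms the polynomial
\[
p(z)=\prod_{j\notin S\cup\{W\}}(z-\omega_j)=\sum_{k=0}^{D-1}p_kz^k ,
\]
for which $p(\omega_i)\neq0$ exactly when $i\in S\cup\{W\}$. It sets $v_i=c_i/p(\omega_i)$ for $i\in S$, draws the other $v_i$ independently and uniformly from $\F_q^\times$, and sends $(v_1,\dots,v_K)$.

\emph{Step 2:} The server returns the $D$ symbols
\[
A_k=\sum_{i=1}^K v_i\,\omega_i^k X_i,\qquad 0\leq k\leq D-1,
\]
with the convention $0^0=1$.

\emph{Step 3:} The user computes
\begin{equation}\label{eq:Z}
Z=\sum_{k=0}^{D-1}p_kA_k=\sum_{i\in S\cup\{W\}}v_i\,p(\omega_i)X_i
\end{equation}
and subtracts $Y^{[S,C]}$.

\begin{lemma}\label{lem:achI}
For $q\geq K$, these steps form a scalar-linear PIR-PCSI--I protocol of cost at most $(K-M)L$.
\end{lemma}

\begin{proof}
The answer consists of $D$ symbols, so its entropy is at most $DL$. By~\eqref{eq:Z}, $Z-Y^{[S,C]}=v_Wp(\omega_W)X_W$, a known nonzero multiple of the demand.

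For privacy, condition on $(\bW,\bS)=(W,S)$, which fixes $p$. Each $v_i$ with $i\in S$ is a fixed nonzero multiple of $c_i$, and the $c_i$ are independent and uniform on $\F_q^\times$. The remaining $v_i$ are fresh uniform elements. Hence the query is uniform on $(\F_q^\times)^K$, whatever $(W,S)$ is.
\end{proof}

Lemmas~\ref{lem:convI} and~\ref{lem:achI} prove Theorem~\ref{thm:I}.

\section{The PIR-PCSI--II Problem}\label{sec:II}

\subsection{Converse for Theorem~\ref{thm:II}}

As before, $A$ is the answer to a fixed query of positive probability.

\begin{lemma}\label{lem:convII}
For a scalar-linear protocol in Model~II, $H(A)\geq(K-M+1)L$.
\end{lemma}

\begin{proof}
Write $A=\sum_{i=1}^K X_ig_i$, where the $g_i$ are the columns of the answer matrix. Choose $B\subseteq[K]$ so that $(g_i)_{i\in B}$ is a basis of their span $V$ over $\F_{q^m}$. Whatever the values of the messages outside $B$, the term $\sum_{i\in B}X_ig_i$ makes $A$ uniform on $V$. So $H(A)=|B|L$, and $A$ is independent of $X_{[K]\setminus B}$.

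Suppose that $|B|\leq K-M$. Choose an $M$-subset $S$ disjoint from $B$, and any $W\in S$. Then $A$ is independent of $X_S$, so for every $C$,
\[
H(X_W\mid A,Y^{[S,C]})=H(X_W\mid Y^{[S,C]})=L .
\]
The last equality holds because $M\geq2$, so a second message occurs in $Y^{[S,C]}$ with a nonzero coefficient. This contradicts Lemma~\ref{lem:all}.
\end{proof}

\subsection{Achievability for Theorem~\ref{thm:II}}

Let $q\geq K$. If $q=2$, then $K=M=2$, and the user can always request $X_1$. Together with $X_1+X_2$ this gives both messages, at rate~$1$.

Otherwise, fix $\gamma\in\F_q\setminus\{0,1\}$. Run the protocol of Section~\ref{sec:protocol}, where now $D=K-M+1$, with one entry of the query changed to $v_W=\gamma c_W/p(\omega_W)$. (In~\cite{HKS} the factor $\gamma$ is random.)

\begin{lemma}\label{lem:achII}
For $q\geq\max\{K,3\}$, the modified steps form a scalar-linear PIR-PCSI--II protocol of cost at most $(K-M+1)L$.
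\end{lemma}

\begin{proof}
The answer consists of $D$ symbols. By~\eqref{eq:Z}, $Z-Y^{[S,C]}=(\gamma-1)c_WX_W$, a known nonzero multiple of the demand. Given $(W,S)$, each $v_i$ with $i\in S$ is still a fixed nonzero multiple of $c_i$, so the query is again uniform on $(\F_q^\times)^K$.
\end{proof}

With Lemma~\ref{lem:convII}, this proves Theorem~\ref{thm:II}.

\appendix[Queries That Depend on the Side Information]

This example is not used in the proofs. It shows why the query in Section~\ref{sec:model} is not allowed to depend on $Y^{[S,C]}$.

In Model~I, take $M=1$, $q>K\geq3$, and distinct nonzero $\omega_1,\dots,\omega_K\in\F_q$. A user holding $Y=cX_s$ sends $(Y,c\,\omega_W)$. For every $(W,S)$ this pair is uniform on $\F_{q^m}\times\F_q^\times$, so the stated privacy condition holds.

If the messages are linearly independent over $\F_q$, the server can nevertheless find $c$ from $Y$, deduce $W$, and return $X_W$. Otherwise it returns the whole database; by a union bound, this happens with probability at most $q^{K-m}$. The cost is at most $1+L+q^{K-m}KL$, which is less than $(K-1)L$ for large $m$.

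\end{document}
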